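# On the number of convex programs needed for a distributionally robust joint chance constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

A distributionally robust joint chance constraint requires $I$ uncertain constraints to hold together with probability at least $1-\epsilon$ under every distribution in an ambiguity set. Xie and Ahmed proved that its feasible set is convex when the ambiguity set is given by one moment inequality. We extend this theorem to $k$ moment constraints under their assumptions: the uncertain constraints are concave in the decision and convex in the uncertainty, and the moment constraints are convex and satisfy a Slater condition.

For every $\delta>0$, a union of $O(k^3\ln(k+1))\,(1+1/\delta)^{k-1}$ robust convex sets contains all decisions feasible at risk $\epsilon/(1+\delta)$ and only decisions feasible at risk $\epsilon$. This number does not depend on $I$, $\epsilon$ or any dimension, and a bilinear example needs $\delta^{-(k-1)}$ convex sets. If all moment constraints are inequalities, or if $\epsilon<1/2$, one convex set suffices at the cost of a factor $\min\{I,k\}$ in risk, and this factor is sharp. We also characterize the ambiguity sets for which the feasible set is always convex. Finally, two moment constraints make the exact problem NP-hard, and under the strong exponential time hypothesis no algorithm improves the exponent $k-1$.

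## 1 Introduction

### 1.1 Problem Setting

We study the distributionally robust chance constrained program (DRCCP)

$$v^*(\epsilon)=\inf\{c^\top x:\ x\in S\cap Z_{\rm D}(\epsilon)\},\tag{1}$$

$$Z_{\rm D}(\epsilon):=\Big\{x\in\mathbb R^n:\ \inf_{\mathbb P\in\mathcal P}\mathbb P[F(x,\boldsymbol\xi)\ge0]\ge1-\epsilon\Big\}.\tag{2}$$

Here $S\subseteq\mathbb R^n$ is convex, $\epsilon\in(0,1)$, $F=(f_1,\dots,f_I)$, and $\boldsymbol\xi$ takes values in $\Xi\subseteq\mathbb R^m$. The following assumptions, taken from Xie and Ahmed [19], hold throughout.

**(A1)** Each $f_i:\mathbb R^n\times\Xi\to\mathbb R$ is concave in $x$, and convex and Borel measurable in $\xi$.

**(A2)** The set $\Xi$ is nonempty, closed and convex.

**(A3)** The set $\mathcal P$ consists of the probability measures on $\Xi$ under which the functions $\phi_t$ are integrable and
$$\mathbb E[\phi_t(\boldsymbol\xi)]=g_t\ \ (t\in\mathcal T_1),\qquad \mathbb E[\phi_t(\boldsymbol\xi)]\ge g_t\ \ (t\in\mathcal T_2).$$
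Each $\phi_t$ is continuous. It is affine for $t\in\mathcal T_1$ and concave for $t\in\mathcal T_2$.

**(A4)** The set $\mathcal P$ stays nonempty under all sufficiently small perturbations of $g$.

Let $k:=|\mathcal T_1|+|\mathcal T_2|$. For $k=1$, the set $Z_{\rm D}(\epsilon)$ is convex if the moment constraint is an inequality, and a union of two convex sets if it is an equality [19, Theorems 5 and 6]. As noted there, the argument does not extend to $k\ge2$. We will see that $Z_{\rm D}(\epsilon)$ then need not be a finite union of convex sets, which motivates the following notion.

**Definition 1.** For $\delta>0$, a set $Y$ is a *$\delta$-approximation* if
$$Z_{\rm D}\big(\epsilon/(1+\delta)\big)\subseteq Y\subseteq Z_{\rm D}(\epsilon).$$
It is a $\delta$-approximation *over $S$* if this holds with both outer sets intersected with $S$.

Minimizing over $S\cap Y$ produces only feasible decisions for (1), and the optimal value is at most $v^*(\epsilon/(1+\delta))$.

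### 1.2 Contributions

1. Our main result (Theorem 2) is that, for an absolute constant $C$, some union of at most
$$C\,k^3\ln(k+1)\,(1+1/\delta)^{k-1}$$
robust convex sets is a $\delta$-approximation. The underlying uncertainty sets do not depend on $F$.

2. This bound is nearly tight (Theorem 5). A bilinear instance needs $\delta^{-(k-1)}$ convex sets. For $\delta\le1$, the worst-case number of integer variables needed in a mixed integer convex $\delta$-approximation is $(k-1)\log_2(1/\delta)+O(k)$.

3. Suppose that $\mathcal T_1=\emptyset$ or $\epsilon<1/2$. Then the joint chance constraint is equivalent to the family of its subsystems with at most $k$ rows (Theorem 3). One convex set therefore loses only a factor $\min\{I,k\}$ in risk, which is best possible. For $\epsilon<1/2$, the disjunction in [19, Theorem 6] is in fact convex.

4. For each fixed ambiguity set, our robust sets are as economical as arbitrary convex sets, in the worst case over $F$ (Theorem 4). This gives a necessary and sufficient condition for $Z_{\rm D}(\epsilon)$ to be convex for all $F$.

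5. For each fixed $k\ge2$, problem (1) is NP-hard even with linear data. Under the strong exponential time hypothesis, the exponent $k-1$ is optimal among all algorithms (Theorem 6).

The approximation guarantee concerns the risk level. For packing problems it also gives a ratio for the objective (Corollary 1). As in [19], the convex programs are tractable whenever certain conjugate functions are.

### 1.3 Connection to existing works

Single chance constraints with moment information have exact convex reformulations [4, 19, 21]; see [8] for a survey. For joint constraints, the closest work is [19], whose theorem numbers we quote from the May 2017 version.

Hanasusanto et al. [6] proved tractability for right-hand side uncertainty, conic support and positively homogeneous dispersion. They also proved hardness when any of these conditions is relaxed. Their ambiguity sets prescribe the whole mean vector, so $k$ grows with $m$. Their convexity result and its extension [19, Theorem 8] rely on a separable $F$, and our results do not subsume them.

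For general $F$, the Bonferroni approximation with evenly split risk [13] loses a factor $I$, and optimizing the split is NP-hard in general [20]. The scaled CVaR formulations of [5, 19, 21] and the recent reformulation in [18] are biconvex or bilinear. For polynomial data, [9] gives a hierarchy of inner approximations. We know of no earlier approximation whose accuracy and number of convex pieces are controlled by $k$ alone, and of no matching lower bounds.

Several of our tools are known.

- Theorem 1 is a rescaled form of the duality used in [19].
- The proof of Theorem 2 combines the homothety argument of Blum and Kalai [2] for universal portfolios with the covering method of Rogers and Zong [16].
- The weaker form of Theorem 3, with $k+1$ rows, also follows from the classical bound on the support of extremal distributions [17].
- Theorem 5(ii) uses the midpoint argument of Lubin, Vielma and Zadik [10].
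- Theorem 6 uses lift-and-project variables [1]. Its encoding of many bits in one number is in the spirit of Matsui's hardness proof for multiplicative programs [11].

Section 2 collects preliminaries and Section 3 constructs the approximations. Section 4 gives convexity conditions, Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notation

We write $[I]=\{1,\dots,I\}$ and
$$\rho:=1+\delta,\qquad \tau:=1-1/\rho,\qquad \kappa:=1/\epsilon-1 .$$
Thus $1/\tau=1+1/\delta$. Let $u(\xi):=g-\phi(\xi)\in\mathbb R^k$, and let $\mathcal C$ be the cone of vectors $s\in\mathbb R^k$ with $s_t=0$ on $\mathcal T_1$ and $s_t\ge0$ on $\mathcal T_2$. The moment constraints then read $-\mathbb E[u]\in\mathcal C$. For a Borel set $A\subseteq\Xi$, put $\nu(A):=\sup_{\mathbb P\in\mathcal P}\mathbb P(A)$.

A mapping is *biaffine* if it is affine in $x$ and in $\xi$ separately. Following [19], we use the jointly convex conjugate functions
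$$\psi_i(\eta,x):=\sup_{\xi\in\Xi}\{\eta^\top\phi(\xi)-f_i(x,\xi)\}.$$

### 2.2 Some standard results

**Lemma 1.** *Let $H\subset\mathbb R^d$ be a convex body with centroid $\bar h$.*

*(i) ([3]) If $h\in H$, then $\bar h-(h-\bar h)/d\in H$.*

*(ii) (Rogers [15]) There is a discrete set $X$ with $X+H=\mathbb R^d$ and*
$$\limsup_{r\to\infty}\frac{|X\cap[-r,r]^d|}{(2r)^d}\le\frac{C_0\,d\ln(d+1)}{\operatorname{vol}H},$$
*where $C_0$ is an absolute constant.*

**Lemma 2** ([14, Theorem 21.1]). *Let $h_1,h_2$ be finite convex functions on a convex set $\Xi$ that are nowhere both negative. Then $\alpha h_1+\beta h_2\ge0$ on $\Xi$ for some $\alpha,\beta\ge0$, not both zero.*

We also use Helly's theorem: a finite family of convex sets in $\mathbb R^d$ has a common point if every subfamily of at most $d+1$ members does.

### 2.3 The multiplier set

For $\gamma\in\mathbb R^k$, define $q_\gamma(\xi):=1+\gamma^\top u(\xi)$, and let
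$$\Gamma:=\{\gamma:\ \gamma_t\ge0\ (t\in\mathcal T_2),\ \ q_\gamma\ge0\text{ on }\Xi\}.$$
For $\gamma\in\Gamma$, the function $q_\gamma$ is convex, and $\mathbb E[q_\gamma]\le1$ under every distribution in $\mathcal P$.

**Lemma 3.**

*(i) The set $\Gamma$ is compact and convex, and it contains $0$.*

*(ii) There is $\xi_0\in\Xi$ with $\gamma^\top u(\xi_0)\le0$ for all $\gamma\in\Gamma$.*

*(iii) A Borel set $A\subseteq\Xi$ has $\nu(A)\le\epsilon$ if and only if some $\gamma\in\Gamma$ satisfies $q_\gamma\ge1/\epsilon$ on $A$.*

*Proof.* (i) The set $\Gamma$ is an intersection of closed halfspaces containing $0$. By (A4), there is $r>0$ such that each $y$ with $\|y\|\le r$ admits a distribution with $y-\mathbb E[u]\in\mathcal C$. For $\gamma\in\Gamma$ this gives $0\le\mathbb E[q_\gamma]\le1+\gamma^\top y$. Hence $\|\gamma\|\le1/r$.

(ii) Take $\mathbb P\in\mathcal P$. The vector $\mathbb E[u]$ lies in the convex hull of $u(\Xi)$, say $\mathbb E[u]=\sum_jp_ju(\xi_j)$. By convexity of $\gamma^\top u$, the point $\xi_0=\sum_jp_j\xi_j$ has the required property.

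(iii) Sufficiency is Markov's inequality. For necessity, let
$$V(y):=\sup\{\mathbb P(A):\ y-\mathbb E_{\mathbb P}[u]\in\mathcal C\},$$
where $\mathbb P$ ranges over the distributions on $\Xi$ under which $u$ is integrable. This function is concave, at most $1$, and finite near $0$ by (A4). It therefore has a supergradient $\eta$ at $0$, where $V(0)=\nu(A)\le\epsilon$. Point masses give
$$\mathbf 1_A(\xi)\le V(u(\xi)+s)\le\epsilon+\eta^\top(u(\xi)+s)\qquad(\xi\in\Xi,\ s\in\mathcal C).$$
It follows that $\eta_t\ge0$ on $\mathcal T_2$, and that $\gamma=\eta/\epsilon$ satisfies $q_\gamma\ge\mathbf 1_A/\epsilon$. □

Let $d:=\dim\Gamma\le k$. Volumes, interiors and the boundary $\partial\Gamma$ refer to the linear span of $\Gamma$. If $d=0$, Theorem 1 below shows that $Z_{\rm D}(\epsilon)$ is a single robust convex set. After that theorem we assume $d\ge1$.

## 3 Deterministic formulations

### 3.1 Direct reformulation

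Each $\gamma\in\Gamma$ defines an uncertainty set and a robust feasible set:
$$U(\gamma,\epsilon):=\{\xi\in\Xi:\ q_\gamma(\xi)<1/\epsilon\},\qquad R(\gamma,\epsilon):=\{x:\ F(x,\xi)\ge0\ \ \forall\xi\in U(\gamma,\epsilon)\}.$$
Both are convex.

**Theorem 1.** *We have $Z_{\rm D}(\epsilon)=\bigcup_{\gamma\in\Gamma}R(\gamma,\epsilon)$. Moreover, $x\in R(\gamma,\epsilon)$ if and only if there are $\beta_1,\dots,\beta_I\ge0$ with*
$$\kappa\beta_i-\beta_i\,g^\top\gamma+\psi_i(\beta_i\gamma,x)\le0\qquad(i\in[I]).\tag{3}$$
*Any such $\beta_i$ is at most $f_i(x,\xi_0)/\kappa$.*

*Proof.* For the first claim, apply Lemma 3(iii) to $A=\{\xi:F(x,\xi)\not\ge0\}$.

Inequality (3) states that
$$f_i(x,\xi)\ge\beta_i\big(\kappa-\gamma^\top u(\xi)\big)\qquad\forall\xi\in\Xi.\tag{4}$$
This implies $x\in R(\gamma,\epsilon)$. Evaluated at $\xi_0$, it also gives the bound on $\beta_i$.

Conversely, if $x\in R(\gamma,\epsilon)$, then $f_i(x,\cdot)$ and $\gamma^\top u-\kappa$ are nowhere both negative. Apply Lemma 2. The second function is negative at $\xi_0$, so $\alpha>0$. Dividing by $\alpha$ gives (4). □

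Since $\kappa>0$, we have $R(\gamma,\epsilon)\subseteq R(s\gamma,\epsilon)$ for $s\ge1$. Also $R(0,\epsilon)\subseteq R(\gamma,\epsilon)$. Hence
$$Z_{\rm D}(\epsilon)=\bigcup_{\gamma\in\partial\Gamma}R(\gamma,\epsilon).\tag{5}$$
When $k=1$, the boundary has two points, and one of them is $0$ if the moment constraint is an inequality. This gives the one and two convex sets of [19, Theorems 5 and 6].

### 3.2 Disjunctive approximation

For $d\ge2$ the union (5) is infinite. Our main result replaces it by a finite one.

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every ambiguity set $\mathcal P$ and every $\delta>0$, there is a set $\mathcal N\subseteq\Gamma$ with*
$$|\mathcal N|\le C\,d^3\ln(d+1)\,(1+1/\delta)^{d-1}\le C\,k^3\ln(k+1)\,(1+1/\delta)^{k-1}$$
*such that, for every $F$ and every $\epsilon\in(0,1)$,*
$$Z_{\rm D}\big(\epsilon/(1+\delta)\big)\ \subseteq\ \bigcup_{\gamma\in\mathcal N}R(\gamma,\epsilon)\ \subseteq\ Z_{\rm D}(\epsilon).$$

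*Proof.* The second inclusion holds for any $\mathcal N\subseteq\Gamma$ by Theorem 1. We construct $\mathcal N$ in three steps.

(a) *Each multiplier can be replaced by any point of a small copy of $\Gamma$.* For $\gamma\in\Gamma$, put
$$B(\gamma):=(1-\tau)\gamma+\tau\Gamma\subseteq\Gamma .$$
Let $\gamma'=(1-\tau)\gamma+\tau\gamma''$ with $\gamma''\in\Gamma$. Then $q_{\gamma'}=(1-\tau)q_\gamma+\tau q_{\gamma''}\ge q_\gamma/\rho$ on $\Xi$. Thus $U(\gamma',\epsilon)\subseteq U(\gamma,\epsilon/\rho)$, and
$$R(\gamma,\epsilon/\rho)\subseteq R(\gamma',\epsilon)\qquad\forall\gamma'\in B(\gamma).\tag{6}$$
By (5), it suffices to find a set $\mathcal N\subseteq\Gamma$ that meets $B(\gamma)$ for every $\gamma\in\partial\Gamma$.

(b) *These copies lie in a shell of small volume.* Let $\bar\gamma$ be the centroid of $\Gamma$, and put $s:=(d+1)\tau$. Define
$$W:=\Gamma\setminus\operatorname{int}\big(s\bar\gamma+(1-s)\Gamma\big)\ \text{ if }s<1,\qquad W:=\Gamma\ \text{ otherwise}.$$
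Since $1-(1-s)^d\le ds$ for $s<1$, in both cases
$$\operatorname{vol}W\le d(d+1)\,\tau\operatorname{vol}\Gamma.\tag{7}$$

We claim that $B(\gamma)\subseteq W$ for $\gamma\in\partial\Gamma$. We may assume $s<1$. A supporting hyperplane at $\gamma$ gives an affine function $\ell$ with $\ell\ge0$ on $\Gamma$, $\ell(\gamma)=0$ and $\ell(\bar\gamma)=1$. By Lemma 1(i), $\ell\le d+1$ on $\Gamma$, so $\ell\le s$ on $B(\gamma)$. On the other hand, $\ell>s$ on the interior of $s\bar\gamma+(1-s)\Gamma$. The claim follows.

(c) *Covering.* Apply Lemma 1(ii) to $H=-\tau\Gamma$. The resulting set $X$ has upper density at most
$$\theta:=\frac{C_0\,d\ln(d+1)}{\tau^d\operatorname{vol}\Gamma}.$$
Choose $r_0$ with $W\subseteq[-r_0,r_0]^d$. Then
$$\int_{[-r,r]^d}|(X+z)\cap W|\,dz\le\big|X\cap[-r-r_0,r+r_0]^d\big|\operatorname{vol}W .$$
Divide by $(2r)^d$ and let $r\to\infty$. Since the integrand is integer valued, there is a $z$ for which $\mathcal N:=(X+z)\cap W$ has at most $\theta\operatorname{vol}W$ points. By (7),
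$$|\mathcal N|\le C_0\,d^2(d+1)\ln(d+1)\,\tau^{-(d-1)}.$$

Now let $\gamma\in\partial\Gamma$. The sets $\gamma'-\tau\Gamma$ with $\gamma'\in X+z$ cover the space, so one of them contains $(1-\tau)\gamma$. For that point, $\gamma'\in B(\gamma)\subseteq W$. Hence $\gamma'\in\mathcal N\cap B(\gamma)$. □

**Remark 1.** For optimization, sampling can replace the covering. Fix $x\in Z_{\rm D}(\epsilon/\rho)$. By (6) and (7), a uniform point $\gamma'$ of $W$ satisfies $x\in R(\gamma',\epsilon)$ with probability at least $\tau^{d-1}/(d(d+1))$. A uniform point of $\Gamma$ does so with probability at least $\tau^d$. Every sampled set $R(\gamma',\epsilon)$ contains only feasible decisions.

**Remark 2.** Theorem 2 does not use convexity in $\xi$. It remains true for arbitrary Borel moment functions satisfying (A4), provided that each $f_i$ is concave in $x$ and Borel in $\xi$.

For packing problems, such as continuous multi-dimensional knapsack problems, the loss in risk can be converted into a loss in the objective.

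**Corollary 1.** *Suppose that $0\in S$, that $f_i(x,\xi)=b_i-\xi^\top A_ix$, and that $\xi_0^\top A_ix\ge0$ for all $x\in S$ and $i\in[I]$. Then*
$$\sup_{\gamma\in\mathcal N}\ \sup_{x\in S\cap R(\gamma,\epsilon)}c^\top x\ \ge\ \frac{1-\epsilon}{1-\epsilon+\delta}\ \sup_{x\in S\cap Z_{\rm D}(\epsilon)}c^\top x .$$

*Proof.* Put $\lambda=(1-\epsilon)/(\rho-\epsilon)$. Let $x\in S\cap R(\gamma,\epsilon)$ for some $\gamma\in\Gamma$, and let $\xi\in U(\gamma,\epsilon/\rho)$. The point $\xi'=\lambda\xi+(1-\lambda)\xi_0$ satisfies
$$\gamma^\top u(\xi')\le\lambda\gamma^\top u(\xi)<\lambda(\rho/\epsilon-1)=\kappa .$$
Hence $b_i\ge\xi'^\top A_ix\ge\xi^\top A_i(\lambda x)$ for all $i$. Thus $\lambda x\in S\cap Z_{\rm D}(\epsilon/\rho)$, and Theorem 2 applies. □

### 3.3 Mixed integer convex formulation

A *formulation with $p$ integer variables* represents a set as $\{x:\exists y,\ \exists z\in\mathbb Z^p,\ (x,y,z)\in K\}$, with $K$ convex. A union of $N$ convex sets has one with $p=\lceil\log_2N\rceil$: label the sets by distinct vertices of $[0,1]^p$ and take the convex hull. By Theorem 2,
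$$(k-1)\log_2(1+1/\delta)+O(\ln(k+1))\tag{8}$$
integer variables suffice for a $\delta$-approximation.

With slightly more binary variables, we obtain an explicit formulation whose number of constraints is polynomial in $I$, $d$ and $\log(1+1/\delta)$. Unlike [19, Proposition 7], it allows continuous $x$ and nonlinear $F$, and its big-M constants are explicit.

Let $p^1,\dots,p^d\in\Gamma$ span a parallelepiped of maximal volume. Put $h=\tau/d$ and $L=\lceil\log_2(1+2/h)\rceil$.

**Proposition 1.** *Suppose that $M_i\ge0$ and $f_i(x,\xi_0)\le\kappa M_i$ for all $x\in S$ and $i\in[I]$. Consider the system, in $x\in S$, $z\in\{0,1\}^{d\times L}$ and continuous $\beta,\eta,y$,*
$$\begin{aligned}
&\textstyle\sum_j\big(h\sum_l2^{l-1}z_{jl}-1\big)p^j\in\Gamma,\\
&\textstyle\eta_i=\sum_j\big(h\sum_l2^{l-1}y_{ijl}-\beta_i\big)p^j,\qquad \kappa\beta_i-g^\top\eta_i+\psi_i(\eta_i,x)\le0&&\forall i,\\
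&0\le y_{ijl}\le M_iz_{jl},\qquad0\le\beta_i-y_{ijl}\le M_i(1-z_{jl})&&\forall i,j,l.
\end{aligned}$$
*Its projection onto $x$ is a $\delta$-approximation over $S$.*

*Proof.* Let $\gamma'(z)$ be the vector in the first line. The last line consists of McCormick inequalities [12], and says that $0\le\beta_i\le M_i$ and $y_{ijl}=\beta_iz_{jl}$. So $\eta_i=\beta_i\gamma'(z)$. By Theorem 1, the projection is the union of the sets $S\cap R(\gamma'(z),\epsilon)$ over all $z$ with $\gamma'(z)\in\Gamma$.

By (6), it remains to show that each $B(\gamma)$ contains some $\gamma'(z)$. Cramer's rule gives $\gamma=\sum_ja_jp^j$ with $|a_j|\le1$. Since $0\in\Gamma$, we also have $\sum_j[0,1/d]\,p^j\subseteq\Gamma$. Thus $B(\gamma)$ contains every point whose $j$th coordinate in this basis lies in $(1-\tau)a_j+[0,h]$ for each $j$. These intervals lie in $[-1,1]$ and have length $h$. Each therefore contains a number $hn_j-1$ with $n_j\in\{0,\dots,2^L-1\}$. □

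## 4 Convexity conditions for $Z_{\rm D}$

### 4.1 Reduction to small subsystems

For $J\subseteq[I]$, let $Z^J(\epsilon)$ be the set (2) defined by the rows in $J$ only. Put $Z_O(\epsilon):=\bigcap_iZ^{\{i\}}(\epsilon)$. By Theorem 1,
$$Z^{\{i\}}(\epsilon)=\{x:\ \exists\beta\ge0,\ \exists\eta\in\beta\Gamma,\ \ \kappa\beta-g^\top\eta+\psi_i(\eta,x)\le0\}.$$
Hence $Z_O(\epsilon)$ is convex, as already shown in [19, Theorem 4].

**Theorem 3.** *Suppose that $\mathcal T_1=\emptyset$ or $\epsilon<d/(d+1)$. Then*
$$Z_{\rm D}(\epsilon)=\bigcap_{|J|\le d}Z^J(\epsilon).\tag{9}$$
*Consequently, with $r=\min\{I,d\}$,*
$$Z_{\rm D}(\epsilon/r)\subseteq Z_O(\epsilon/r)\subseteq Z_{\rm D}(\epsilon).$$
*Without the hypothesis, both claims hold with $d+1$ in place of $d$.*

*Proof.* The second claim follows from (9) and the union bound, and the inclusion $\subseteq$ in (9) is clear. Let $x$ belong to the right-hand side of (9). Put $A_i=\{\xi:f_i(x,\xi)<0\}$, and discard the rows with $A_i=\emptyset$. The sets
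$$K_i:=\{\gamma\in\mathbb R^k:\ \gamma^\top u\ge\kappa\text{ on }A_i\}$$
are convex, exclude $0$, and satisfy $sK_i\subseteq K_i$ for $s\ge1$. By Lemma 3(iii), $x\in Z^J(\epsilon)$ exactly when the sets $\Gamma\cap K_i$, $i\in J$, have a common point.

Helly's theorem now gives the version with $d+1$. For (9), it remains to show that any $d+1$ of these sets meet, given that any $d$ of them do.

Label them $0,\dots,d$, and choose $\gamma^j\in\Gamma\cap\bigcap_{i\ne j}K_i$ for each $j$. These are $d+1$ nonzero vectors in a space of dimension $d$, so $\sum_ja_j\gamma^j=0$ for some $a\neq0$. There are two cases.

(a) *Both signs occur in $a$.* Let $J^+$ and $J^-$ index the positive and negative entries. After scaling $a$, possibly by a negative number, we have $\sum_{J^+}a_j=1\le\sum_{J^-}|a_j|$. Put
$$\gamma:=\sum_{j\in J^+}a_j\gamma^j=\sum_{j\in J^-}|a_j|\gamma^j .$$
The first expression shows that $\gamma\in\Gamma$ and that $\gamma\in K_i$ for $i\notin J^+$. The second shows that $\gamma\in K_i$ for $i\notin J^-$. Since $J^+$ and $J^-$ are disjoint, $\gamma$ is a common point.

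(b) *Only one sign occurs.* We may assume $a\ge0$ and $\sum_ja_j=1$. If $\mathcal T_1=\emptyset$, the vectors $\gamma^j$ are nonnegative and nonzero, so this case is impossible. Otherwise, for $\xi\in A_i$,
$$1=\sum_ja_jq_{\gamma^j}(\xi)\ge(1-a_i)/\epsilon .$$
Summing over $i$ gives $(d+1)\epsilon\ge d$, contrary to the hypothesis. □

In particular, for one moment equality and $\epsilon<1/2$, the set $Z_{\rm D}(\epsilon)=Z_O(\epsilon)$ is convex. The next example shows that the threshold cannot be raised.

**Example 1.** Let $\epsilon>1/2$, so that $\kappa<1$. Take $\Xi=[-1,1]$, $\mathbb E[\boldsymbol\xi]=0$, $f_1=x_1(\kappa-\xi)$ and $f_2=x_2(\kappa+\xi)$. By Markov's inequality, both unit vectors lie in $Z_{\rm D}(\epsilon)$. Their midpoint is violated with probability one under the uniform distribution on $\{-1,1\}$.

### 4.2 A necessary and sufficient condition

One might hope to use fewer pieces by adapting them to $F$, or by allowing pieces that are not robust sets. In the worst case over $F$ neither helps, whatever the ambiguity set.

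**Theorem 4.** *Fix $\mathcal P$, a positive integer $N$, and $0<\epsilon'\le\epsilon<1$. The following are equivalent.*

*(i) For every biaffine $F$, with $n$ and $I$ arbitrary, some union of $N$ convex sets lies between $Z_{\rm D}(\epsilon')$ and $Z_{\rm D}(\epsilon)$.*

*(ii) There are $\gamma^1,\dots,\gamma^N\in\Gamma$ such that $Z_{\rm D}(\epsilon')\subseteq\bigcup_jR(\gamma^j,\epsilon)$ for every $F$ satisfying (A1).*

*Proof.* By Theorem 1, (ii) implies (i). Assume (i). Call a polyhedron $H\subseteq\mathbb R^m$ *safe* if $\nu(\Xi\setminus H)\le\epsilon'$. For safe $H$, put
$$E_H:=\{(\gamma^1,\dots,\gamma^N)\in\Gamma^N:\ U(\gamma^j,\epsilon)\subseteq H\text{ for some }j\}.$$
This set is closed, because $U(\gamma,\epsilon)\subseteq H$ means that $q_\gamma\ge1/\epsilon$ on $\Xi\setminus H$.

(a) *Finitely many sets $E_H$ always meet.* Let $H_1,\dots,H_n$ be safe, and write $H_l=\{\xi:\ell_{li}(\xi)\ge0\ \forall i\}$ with $\ell_{li}$ affine. Consider the biaffine constraints $x_l\,\ell_{li}(\xi)\ge0$ for all $l$ and $i$. Every unit vector of $\mathbb R^n$ lies in $Z_{\rm D}(\epsilon')$.

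Assign each unit vector to one of the $N$ convex sets that contains it. This partitions $[n]$ into classes $Q_1,\dots,Q_N$. The average of the unit vectors in a nonempty class $Q_j$ lies in $Z_{\rm D}(\epsilon)$, which means that
$$\nu\Big(\Xi\setminus\bigcap_{l\in Q_j}H_l\Big)\le\epsilon .$$
Lemma 3(iii) gives $\gamma^j\in\Gamma$ with $U(\gamma^j,\epsilon)\subseteq H_l$ for all $l\in Q_j$. Take $\gamma^j=0$ for empty classes. The resulting tuple lies in every $E_{H_l}$.

(b) By compactness, some tuple $(\gamma^1,\dots,\gamma^N)$ lies in all the sets $E_H$. We claim that, for each $\gamma\in\Gamma$, the closure of $U(\gamma,\epsilon')$ contains some $U(\gamma^j,\epsilon)$.

Otherwise, for each $j$ there is a closed halfspace that contains $U(\gamma,\epsilon')$ but not $U(\gamma^j,\epsilon)$. The intersection of these $N$ halfspaces is safe by Lemma 3(iii), and it contains no $U(\gamma^j,\epsilon)$. This contradicts the choice of the tuple.

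(c) Let $x\in Z_{\rm D}(\epsilon')$, so that $x\in R(\gamma,\epsilon')$ for some $\gamma\in\Gamma$. By (4) at level $\epsilon'$ and continuity of $u$, we have $F(x,\cdot)\ge0$ on the closure of $U(\gamma,\epsilon')$. By (b), $x\in R(\gamma^j,\epsilon)$ for some $j$. □

Taking $N=1$ and $\epsilon'=\epsilon$ gives a converse of [19, Theorem 5].

**Corollary 2.** *The set $Z_{\rm D}(\epsilon)$ is convex for every $F$ satisfying (A1) if and only if one $\gamma\in\Gamma$ satisfies $Z_{\rm D}(\epsilon)=R(\gamma,\epsilon)$ for all such $F$.*

In that case, replacing $\mathcal P$ by the single moment inequality $\mathbb E[\gamma^\top\phi]\ge\gamma^\top g$ leaves $Z_{\rm D}(\epsilon)$ unchanged. Indeed, the replacement can only shrink the feasible set, and by Markov's inequality the new set still contains $R(\gamma,\epsilon)$.

## 5 Lower bounds

All our lower bounds use the ambiguity set
$$\mathcal P_k:=\{\mathbb P\text{ on }\mathbb R^k_+:\ \mathbb E[\boldsymbol\xi_t]\le1,\ t\in[k]\},$$
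which satisfies (A2)–(A4). Let $\Delta:=\{\gamma\in\mathbb R_+^k:\sum_t\gamma_t=1\}$. For a positive integer $M$, let $G_M:=\Delta\cap M^{-1}\mathbb Z^k$, so that $|G_M|=\binom{M+k-1}{k-1}$.

**Lemma 4.** *Let $\mathcal P=\mathcal P_k$ and $f_i(x,\xi)=b_i(x)-a_i(x)^\top\xi$. Then $x\in Z_{\rm D}(\epsilon)$ if and only if some $\gamma\in\Delta$ satisfies*
$$b_i(x)\ge0,\qquad a_i(x)\le\epsilon\,b_i(x)\,\gamma\qquad(i\in[I]).\tag{10}$$
*If $b_i(x)>0$ and $a_i(x)\ge0$ for all $i$, this is equivalent to $\sum_t\max_ia_{it}(x)/b_i(x)\le\epsilon$.*

*Proof.* Here $u_t=\xi_t-1$ and $\Gamma=\operatorname{conv}(\{0\}\cup\Delta)$. By the scaling argument preceding (5), only $\gamma\in\Delta$ is needed. For such $\gamma$, we have $U(\gamma,\epsilon)=\{\xi\ge0:\gamma^\top\xi<1/\epsilon\}$. Condition (10) clearly implies $x\in R(\gamma,\epsilon)$. The converse follows by testing $\xi=0$ and the points of $U(\gamma,\epsilon)$ on the coordinate axes. □

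### 5.1 Convex sets and integer variables

**Theorem 5.** *Let $\mathcal P=\mathcal P_k$, $\epsilon\in(0,1)$ and $\delta>0$.*

*(i) Let $x=(a,b)\in S=[0,1]^{2k}$ and $f_t=b_t-a_t\xi_t$ for $t\in[k]$. If a union of $N$ convex sets is a $\delta$-approximation over $S$, then*
$$N\ge\max\Big\{\delta^{-(k-1)},\ \ k/\rho,\ \ e^{\lfloor k/(e\rho)\rfloor}\Big\}.$$

*(ii) Let $x=(a_1,b_1,a_2,b_2)\in S=[0,1]^{2k+2}$ and $f_i=b_i-a_i^\top\xi$ for $i=1,2$. If a $\delta$-approximation over $S$ has a formulation with $p$ integer variables, then $2^p\ge(4\delta)^{-(k-1)}$.*

*Proof.* (i) For $\gamma\in\Delta$ and $L>1$, define $x^L(\gamma)\in S$ by
$$b_t=L^{\gamma_t-1},\qquad a_t=(\epsilon/\rho)\,\gamma_tb_t .$$
By Lemma 4, $x^L(\gamma)\in Z_{\rm D}(\epsilon/\rho)$. For a finite nonempty set $Q\subseteq\Delta$, the average of the points $x^L(\gamma)$, $\gamma\in Q$, satisfies
$$\frac{a_t}{b_t}=\frac\epsilon\rho\cdot\frac{\sum_{\gamma\in Q}\gamma_tL^{\gamma_t}}{\sum_{\gamma\in Q}L^{\gamma_t}}\ \longrightarrow\ \frac\epsilon\rho\max_{\gamma\in Q}\gamma_t\qquad(L\to\infty).$$
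Fix a finite set $G\subseteq\Delta$. It has finitely many subsets. So for $L$ large enough, the average over $Q\subseteq G$ lies in $Z_{\rm D}(\epsilon)$ only if
$$\sum_t\max_{\gamma\in Q}\gamma_t\le\rho.\tag{11}$$
Assigning each $x^L(\gamma)$ to a convex set containing it, we partition $G$ into at most $N$ classes, each satisfying (11).

First take $G=G_M$. For a class $Q$, let $w_t=M\max_{\gamma\in Q}\gamma_t$. The vectors $w-M\gamma$, $\gamma\in Q$, are nonnegative and integral. They all have the same coordinate sum, which is at most $\delta M$. Therefore
$$N\ge\binom{M+k-1}{k-1}\Big/\binom{\lfloor\delta M\rfloor+k-1}{k-1}\ \longrightarrow\ \delta^{-(k-1)}\qquad(M\to\infty).$$

Next let $s$ be an integer with $1\le s\le k/\rho$, and let $G$ consist of the uniform vectors on the $s$-subsets of $[k]$. By (11), the supports in one class cover at most $\rho s$ coordinates. Therefore
$$N\ge\binom ks\Big/\binom{\lfloor\rho s\rfloor}{s}\ge\Big(\frac k{\rho s}\Big)^s .$$
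The choices $s=1$ and $s=\lfloor k/(e\rho)\rfloor$ give the other two bounds. When a choice is not admissible, the corresponding bound is at most $1$.

(ii) Enumerate $G_M=\{\gamma^1,\dots,\gamma^J\}$. Define $x^j\in S\cap Z_{\rm D}(\epsilon/\rho)$ by
$$b_1=L^{j-J},\qquad b_2=L^{-j},\qquad a_i=(\epsilon/\rho)\,b_i\gamma^j .$$
Let $j<l$. As $L\to\infty$, the midpoint of $x^j$ and $x^l$ has $a_1/b_1\to(\epsilon/\rho)\gamma^l$ and $a_2/b_2\to(\epsilon/\rho)\gamma^j$. So for $L$ large enough, it lies in $Z_{\rm D}(\epsilon)$ only if $\sum_t\max\{\gamma^j_t,\gamma^l_t\}\le\rho$. This condition is the same as $\|\gamma^j-\gamma^l\|_1\le2\delta$.

For each $x^j$, choose a feasible integer vector of the formulation, and group the points by its residue modulo $2$. If two points share a group, their midpoint belongs to the represented set, and hence to $Z_{\rm D}(\epsilon)$. Thus $G_M$ splits into at most $2^p$ groups, each of $\ell_1$-diameter at most $2\delta$.

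A point of $G_M$ is determined by its first $k-1$ coordinates. Counting the signs and absolute values of their differences from one fixed member, a group has at most $2^{k-1}\binom{\lfloor2\delta M\rfloor+k-1}{k-1}$ points. Letting $M\to\infty$ gives $2^p\ge(4\delta)^{-(k-1)}$. □

Theorem 5 has four consequences.

- For $\delta\le1/k$ we have $(1+\delta)^{k-1}\le e$. The bounds of Theorems 2 and 5(i) then differ by a factor $O(k^3\ln(k+1))$.
- Part (ii) and (8) show that, for $\delta\le1$, the worst-case number of integer variables is $(k-1)\log_2(1/\delta)+O(k)$. Two uncertain constraints already force this number.
- A single convex set requires $\rho\ge k$ in (i). Adding unused rows or unused coordinates of $\xi$ shows that the factor $\min\{I,k\}$ is sharp for all $I$ and $k$.
- The set $Z_{\rm D}(\epsilon)$ is itself a $\delta$-approximation for every $\delta$. So for $k\ge2$, in the instance of (ii), it has no exact mixed integer convex formulation and is not a finite union of convex sets.

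### 5.2 Computational complexity

Fix $k\ge2$, a rational $\epsilon\in(0,1)$ and $\mathcal P=\mathcal P_k$. The *gap problem* takes as input a rational polytope $S$, a rational biaffine $F$ and a rational $\delta\in(0,1]$. It asks to distinguish $S\cap Z_{\rm D}(\epsilon/\rho)\ne\emptyset$ from $S\cap Z_{\rm D}(\epsilon)=\emptyset$.

The strong exponential time hypothesis (SETH) [7] implies that, for no $\alpha>0$, can satisfiability of CNF formulas $\Phi$ in $v$ variables be decided in time $2^{(1-\alpha)v}\operatorname{poly}(|\Phi|)$.

**Theorem 6.**

*(i) The gap problem can be solved by $O_k(\delta^{-(k-1)})$ linear programs of polynomial size.*

*(ii) It is NP-hard. In particular, deciding feasibility of (1) is NP-hard with two moment constraints.*

*(iii) Under SETH, there is no $\alpha\in(0,k-1)$ for which it can be solved in time $\delta^{-(k-1-\alpha)}$ times a polynomial in the input size.*

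*Proof.* (i) Let $M=\lceil k/\tau\rceil$. For $\gamma\in\Delta$, round the entries of $\gamma/\rho$ up to multiples of $1/M$. Their sum is at most $1/\rho+k/M\le1$, so some $\gamma'\in G_M$ satisfies $\gamma'\ge\gamma/\rho$. By Lemma 4, it suffices to test the linear system (10) over $S$ for each $\gamma'\in G_M$.

(ii) and (iii). Let $\Phi$ be a CNF formula in $v$ variables, and put $L=\lceil v/(k-1)\rceil$. After adding unused variables, index the variables as $z_{tj}$ with $t\in[k-1]$ and $j\in[L]$. Put
$$K=(k-1)(2^L-1),\qquad\delta=1/(2K).$$
Define an affine map $w$ from the unit cube into $\mathbb R_+^k$ by
$$w_t(z)=\sum_{j=1}^L2^{L-j}z_{tj}\quad(t<k),\qquad w_k(z)=K-\sum_{t<k}w_t(z).$$

The polytope $S$ has a variable $z$ in the unit cube, constrained so that the literals of each clause sum to at least one. For every $(t,j)$ and $\sigma\in\{0,1\}$, it also has a scalar $\lambda^{tj\sigma}$ and a vector $y^{tj\sigma}$. These satisfy, with the first inequalities taken entrywise,
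$$0\le y^{tj\sigma}\le\lambda^{tj\sigma},\qquad y^{tj\sigma}_{tj}=\sigma\lambda^{tj\sigma},\qquad\lambda^{tj0}+\lambda^{tj1}=1,\qquad y^{tj0}+y^{tj1}=z .$$
For each of these pairs $(\lambda,y)$, impose the uncertain constraint
$$\lambda-\frac{\epsilon}{\rho K}\big[\lambda\,w(y/\lambda)\big]^\top\xi\ge0 .$$
The bracket extends to a linear function of $(\lambda,y)$, which vanishes on $S$ when $\lambda=0$. The instance is therefore biaffine and has size polynomial in $|\Phi|$.

By Lemma 4, for $\epsilon'\in(0,1)$, a point of $S$ lies in $Z_{\rm D}(\epsilon')$ exactly when some $\gamma\in\Delta$ satisfies
$$w(y/\lambda)\le(\epsilon'/\epsilon)\,\rho K\gamma\qquad\text{for all pairs with }\lambda>0.\tag{12}$$

Suppose that a binary $z$ satisfies $\Phi$. Set $\lambda^{tj\sigma}=1$ if $z_{tj}=\sigma$ and $\lambda^{tj\sigma}=0$ otherwise, and set $y^{tj\sigma}=\lambda^{tj\sigma}z$. Then (12) holds with $\epsilon'=\epsilon/\rho$ and $\gamma=w(z)/K$.

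Conversely, take a point of $S\cap Z_{\rm D}(\epsilon)$ and suppose that $z$ is not binary. Choose $t$ such that some $z_{tj}$ is fractional, and take the smallest such $j$. Then $\lambda^{tj1}=z_{tj}\in(0,1)$. So $z$ is a proper convex combination of the points $z^\sigma:=y^{tj\sigma}/\lambda^{tj\sigma}$ of the cube, and $z^\sigma_{tj}=\sigma$. Both points agree with $z$ on its binary coordinates, including all $(t,j')$ with $j'<j$. Therefore
$$w_t(z^1)-w_t(z^0)\ge2^{L-j}-(2^{L-j}-1)=1 .$$
The entries of $w(z^0)$ sum to $K$. Hence (12) with $\epsilon'=\epsilon$ gives
$$K+\tfrac12=\rho K\ge\sum_{s=1}^k\max\{w_s(z^0),w_s(z^1)\}\ge K+1,$$
a contradiction. Thus $z$ is binary and satisfies $\Phi$. This proves (ii).

Finally, $1/\delta\le4(k-1)\,2^{v/(k-1)}$. An algorithm as in (iii) would decide $\Phi$ in time $2^{(1-\alpha/(k-1))v}\operatorname{poly}(|\Phi|)$, contradicting SETH. □

## 6 Conclusion

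Under (A1)–(A4), the number $k$ of moment constraints controls how far a joint chance constraint is from being convex. For fixed $k$ and $\delta\le1$, order $\delta^{-(k-1)}$ convex sets suffice, and in the worst case are necessary, to match the risk level within a factor $1+\delta$. The case $k=1$ corresponds to the theorems of Xie and Ahmed on a single moment constraint.

The scheme is exponential in $k$, so it suits ambiguity sets with few moment constraints. Theorem 4 reduces the count for a given ambiguity set to a covering problem in $\Gamma$, and it would be useful to solve that problem for structured families with many moments. We also leave open whether the factor $k^3\ln(k+1)$ in Theorem 2 can be replaced by a constant.

## References

[1] Balas, E., Ceria, S., and Cornuéjols, G. (1993). A lift-and-project cutting plane algorithm for mixed 0–1 programs. *Mathematical Programming*, 58:295–324.

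[2] Blum, A. and Kalai, A. (1999). Universal portfolios with and without transaction costs. *Machine Learning*, 35:193–205.

[3] Bonnesen, T. and Fenchel, W. (1934). *Theorie der konvexen Körper*. Springer.

[4] Calafiore, G. C. and El Ghaoui, L. (2006). On distributionally robust chance-constrained linear programs. *Journal of Optimization Theory and Applications*, 130(1):1–22.

[5] Chen, W., Sim, M., Sun, J., and Teo, C.-P. (2010). From CVaR to uncertainty set: Implications in joint chance-constrained optimization. *Operations Research*, 58(2):470–485.

[6] Hanasusanto, G. A., Roitch, V., Kuhn, D., and Wiesemann, W. (2017). Ambiguous joint chance constraints under mean and dispersion information. *Operations Research*, 65(3):751–767.

[7] Impagliazzo, R. and Paturi, R. (2001). On the complexity of k-SAT. *Journal of Computer and System Sciences*, 62(2):367–375.

[8] Küçükyavuz, S. and Jiang, R. (2021). Chance-constrained optimization under limited distributional information: A review of reformulations based on sampling and distributional robustness. arXiv:2101.08746.

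[9] Lasserre, J. B. and Weisser, T. (2018). Distributionally robust polynomial chance-constraints under mixture ambiguity sets. arXiv:1803.11500.

[10] Lubin, M., Vielma, J. P., and Zadik, I. (2022). Mixed-integer convex representability. *Mathematics of Operations Research*, 47(1):720–749.

[11] Matsui, T. (1996). NP-hardness of linear multiplicative programming and related problems. *Journal of Global Optimization*, 9:113–119.

[12] McCormick, G. P. (1976). Computability of global solutions to factorable nonconvex programs: Part I. *Mathematical Programming*, 10(1):147–175.

[13] Nemirovski, A. and Shapiro, A. (2006). Convex approximations of chance constrained programs. *SIAM Journal on Optimization*, 17(4):969–996.

[14] Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

[15] Rogers, C. A. (1957). A note on coverings. *Mathematika*, 4:1–6.

[16] Rogers, C. A. and Zong, C. (1997). Covering convex bodies by translates of convex bodies. *Mathematika*, 44:215–218.

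[17] Shapiro, A. and Kleywegt, A. (2002). Minimax analysis of stochastic problems. *Optimization Methods and Software*, 17(3):523–542.

[18] Tian, Y. and Zeng, B. (2026). A primal perspective on distributionally robust optimization: An investigation on modeling and solution strategies. arXiv:2608.04123.

[19] Xie, W. and Ahmed, S. (2018). On deterministic reformulations of distributionally robust joint chance constrained optimization problems. *SIAM Journal on Optimization*, 28(2):1151–1182.

[20] Xie, W., Ahmed, S., and Jiang, R. (2022). Optimized Bonferroni approximations of distributionally robust joint chance constraints. *Mathematical Programming*, 191:79–112.

[21] Zymler, S., Kuhn, D., and Rustem, B. (2013). Distributionally robust joint chance constraints with second-order moment information. *Mathematical Programming*, 137:167–198.
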